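# The Lifetime Cost of Unknown Average Rates in Variable Bit Rate Flow Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hou and Shi showed that flow routing in a sensor network achieves maximum lifetime when the average source rates are known, and loses at most a fraction $\frac{2\varepsilon}{1-\varepsilon}$ when they are estimated within a fraction $\varepsilon$. We study how far this loss can be reduced by adapting to the observed traffic. We assume that $\varepsilon\le 1/2$, and that each source has a fixed average rate and never runs ahead of it or behind it by more than a known time $\sigma$. Let $N$ be the number of nodes, $\hat T$ the estimated lifetime, and $L=\log_2(2+\varepsilon\hat T/\sigma)$. We prove two results: (1) When $L$ lies between a constant and $N^{1/3}$, the best worst-case loss of lifetime is $\Theta(\sigma\min\{L,\sqrt{L\log N}\})$; (2) For large $N$ and $L\ge\sqrt N$, it lies between $\Omega(\sigma N^{1/4})$ and $O(\sigma N)$, however long the network lives. The upper bounds hold for arbitrary link costs. The lower bounds hold against randomized policies, for networks in the plane with unequal batteries and any fixed path loss index $n\ge2$.**

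***Index Terms*—Network lifetime, flow routing, variable bit rate, online algorithm, lower bound, wireless sensor networks.**

## I. Introduction

The upper tier of a two-tier sensor network consists of battery-powered aggregation and forwarding nodes (AFNs), which relay data to a base-station. For constant source rates, a linear program (LP) gives the routing that delays the first battery failure the longest [2]. Hou and Shi [1] extended this solution to variable bit rates by splitting the data of each source in fixed proportions. Their routing is optimal if the average rates are known. If the averages are only estimated, their guarantee allows a loss proportional to the lifetime itself.

A running network can refine its estimates, so one expects a much smaller loss to be possible. On the other hand, energy spent on a poor route cannot be recovered. In this paper, we ask how much lifetime must be lost because the averages are not known at the start.

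The answer depends on how quickly a source reveals its average. We assume that its cumulative traffic leads or lags the average by at most $\sigma$ time units. With $\varepsilon\le1/2$ and $L=\log_2(2+\varepsilon\hat T/\sigma)$, we obtain the following bounds on the loss relative to a routing that knows all future traffic.

- An algorithm that updates its routing $O(L)$ times loses $O(\sigma\min\{L,\sqrt{L\log N}\})$.
- For $L$ between a constant and $N^{1/3}$, no policy improves on this by more than a constant factor. This holds in the energy model of [1], with $n\ge 2$ and unequal batteries, even if the policy is told the exact optimal lifetime.
- A second algorithm, whose computation is exponential in $N$, loses $O(\sigma N)$ for every $L$. A polynomial dependence on $N$ is necessary in any such bound: for large $N$ and $L\ge\sqrt N$, some networks force a loss of $\Omega(\sigma N^{1/4})$.

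The lower bound is our main result. Its basic idea is to hide up to order $L$ binary digits in the average rates, each visible only after twice the time needed for the previous one. Until a digit becomes visible, one node must guess between two routes. We arrange relays on concentric circles so that, however the policy distributes its mistakes, their effects accumulate at some battery.

Section II gives the models. Section III presents the two algorithms, and Section IV proves the lower bound. Section V discusses related work, and Section VI concludes.

## II. Network, Energy, and Traffic Models

### A. Network and Energy Models

We use the model of [1]. There are $N\ge2$ AFNs and a base-station $B$ with unlimited energy. AFN $i$ has initial energy $e_i$ and generates data at rate $g_i(t)\ge0$. It may send to any other AFN or to $B$. The flow rates $f_{ik}(t)\ge0$ satisfy

$$g_i(t)+\sum_m f_{mi}(t)=\sum_k f_{ik}(t),\tag{1}$$

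and AFN $i$ consumes power $\rho\sum_m f_{mi}(t)+\sum_k c_{ik}f_{ik}(t)$. Here

$$c_{ik}=\alpha+\frac{\theta}{360}\beta d_{ik}^n,$$

where $d_{ik}$ is the distance, $\alpha,\rho\ge0$, $\beta,\theta>0$, and $n\ge2$. Section III uses only $c_{ik}>0$. The network lifetime $T$ is the last time at which no AFN has consumed more than its initial energy. Control messages are not charged.

### B. Traffic Model

Let $G_i(t)=\int_0^tg_i(u)\,du$. Fix estimates $\hat g_i>0$, an error bound $0<\varepsilon\le1/2$, and $\sigma>0$. Traffic is *admissible* if there are averages $\bar g_i$ such that, for all $i$ and $t$,

$$|\bar g_i-\hat g_i|\le\varepsilon\hat g_i,\qquad |G_i(t)-\bar g_it|\le\sigma\bar g_i.\tag{2}$$

The first condition is that of [1]. The second is a two-sided burstiness constraint in the manner of Cruz [3]. It holds, for example, for every periodic source with period at most $\sigma$. The proofs in [1] instead take $G_i(T)=\bar g_iT$ at the end of the lifetime. The traffic in our lower bound also satisfies this equality, for all $T\ge\hat T/2$.

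A *causal policy* knows the network, $\hat g$, $\varepsilon$, and $\sigma$. Its flows up to time $t$ depend only on the traffic up to time $t$ and on its own random choices. Its *loss* is $T^*-T$, in the notation of Table I. We write $\log$ for $\log_2$.

**TABLE I. Notation.**

| Symbol | Definition |
|---|---|
| $\hat T$ (or $\bar T$) | Maximum lifetime under constant rates $\hat g$ (or $\bar g$) |
| $T^*$ | Maximum lifetime when the actual traffic is known in advance |
| $T$ | Lifetime under the policy being studied |
| $L$ | $\log(2+\varepsilon\hat T/\sigma)$ |

## III. Flow Routing with Learned Average Rates

### A. Preliminary

In this section, all constants in $O(\cdot)$ are absolute. Choose the unit of time so that $\sigma=1$, and the unit of data at each source so that $\hat g_s=1$. Then $b(t)=G(t)-\bar gt$ satisfies $\|b(t)\|_\infty\le3/2$.

Define the *load* of an AFN as $\hat T$ times the fraction of its energy consumed, and let $\ell(t)$ be the load vector. The network is alive while $\|\ell(t)\|_\infty\le\hat T$.

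Let $A_s$ be the convex hull of the load vectors produced by sending one unit from source $s$ to $B$ along a simple path. A *plan* chooses $a_s\in A_s$ for each $s$. It corresponds to a set of splitting weights as in [1]. For $z\ge0$, let

$$H(z)=\min_a\Big\|\sum_sz_sa_s\Big\|_\infty .$$

A minimizing plan is *optimal for $z$*. The function $H$ is monotone and homogeneous, and $H(\hat g)=1$. Hence $\bar H=H(\bar g)$ lies in $[1-\varepsilon,1+\varepsilon]$, and $\bar T=\hat T/\bar H$.

For a probability vector $y$ on the AFNs, define prices $p_s(y)=\min_{a_s\in A_s}y\cdot a_s$. By the minimax theorem, for $\ell,z\ge0$,

$$\min_a\Big\|\ell+\sum_sz_sa_s\Big\|_\infty=\max_y\,[\,y\cdot\ell+p(y)\cdot z\,].\tag{3}$$

In particular, $H(z)=\max_y p(y)\cdot z$ and $\|p(y)\|_1\le1$.

*Lemma 1:* (i) $T^*\le\bar T+1$. (ii) Suppose that, at some time, the remaining energies allow a maximum lifetime $S$ under constant rates $\bar g$. Let $|\bar g_s-z_s|\le\varepsilon'z_s$ for all $s$. Then a plan optimal for $z$ and the remaining energies lasts at least $(1-2\varepsilon')S-2$ further time units.

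*Proof:* (i) By flow decomposition, every routing has $\|\ell(t)\|_\infty\ge H(G(t))\ge(t-1)\bar H$.

(ii) We may assume $\varepsilon'<1/2$. Since $(1-\varepsilon')z\le\bar g$, the plan can carry the volumes $(1-\varepsilon')Sz$. The next $u$ time units generate at most $(u+2)(1+\varepsilon')z$. The claim follows from $\frac{1-\varepsilon'}{1+\varepsilon'}\ge1-2\varepsilon'$. ■

### B. Routing with Doubling Phases

Let $\Lambda=\min\{L,\sqrt{L\log N}\}\ge1$ and $\eta=(\ln N)/\Lambda$. Define

$$\Phi(x)=\frac1\eta\ln\sum_j\exp(\eta x_j).$$

The gradient of $\Phi$ is a probability vector, and $\|x\|_\infty\le\Phi(x)\le\|x\|_\infty+\Lambda$ for $x\ge0$. Also,

$$\Phi(x')-\Phi(x)-\nabla\Phi(x)\cdot(x'-x)\ge\frac{\|\nabla\Phi(x)-\nabla\Phi(x')\|_1^2}{2\eta}.\tag{4}$$

This is Pinsker's inequality, because the left side equals $\eta^{-1}\mathrm{KL}(\nabla\Phi(x)\,\|\,\nabla\Phi(x'))$.

*Algorithm 1:* **(Routing with Predicted Loads)** Let $t_k=20\cdot2^k\Lambda/\varepsilon$ and $\ell_k=\ell(t_k)$.

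1) On $[0,t_0)$, use a plan optimal for $\hat g$.
2) On $[t_{k-1},t_k)$, $k\ge1$, use a plan $a^k$ that minimizes $\Phi(\tilde\ell_k)$, where
$$\tilde\ell_k=\ell_{k-1}+\sum_sG_s(t_{k-1})a_s^k .$$

Thus each phase is planned as if all past traffic were to repeat. For the analysis, we let the algorithm continue after a battery fails. Write $\omega_k=\ell_k-\tilde\ell_k$ and $U_k=\|\sum_sa_s^k\|_\infty$.

*Lemma 2:* For all $k\ge1$, $U_k=O(1)$ and $\|\omega_k\|_\infty=O(1)$.

*Proof:* We have $\omega_k=\sum_s[b_s(t_k)-2b_s(t_{k-1})]a_s^k$, so $\|\omega_k\|_\infty\le5U_k$. Since $G_s(t_{k-1})\ge t_k/8$, we also have $U_k\le8\Phi(\tilde\ell_k)/t_k$. Therefore

$$\Phi(\ell_k)\le(1+40/t_k)\,\Phi(\tilde\ell_k).$$

Comparing $a^k$ with a plan optimal for $G(t_{k-1})$ gives $\Phi(\tilde\ell_k)\le\Phi(\ell_{k-1})+2t_k$. Now $\Phi(\ell_0)\le2t_0$ and $\sum_{k\ge1}40/t_k\le1$. Iterating the two inequalities gives $\Phi(\tilde\ell_k)\le 3(2t_0+4t_k)$, and the lemma follows. ■

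*Theorem 1:* On every network and for all admissible traffic, Algorithm 1 has loss $O(\sigma\min\{L,\sqrt{L\log N}\})$.

*Proof:* For $t\le t_0$, we have $\|\ell(t)\|_\infty\le(1+\varepsilon)(t+1)\le\bar Ht+O(\Lambda)$. We extend this bound to all $t\le\bar T$.

*Step 1.* Put $\tilde\ell_0=\ell_0$ and $\omega_0=0$. Let $y_k=\nabla\Phi(\tilde\ell_k)$, $p^k=p(y_k)$, and $\Delta_k=\|y_k-y_{k-1}\|_1$. First-order optimality of $a^k$ gives $y_k\cdot a_s^k=p^k_s$ for every $s$ and $k\ge1$. Hence, for $k\ge2$,

$$(y_k-y_{k-1})\cdot a_s^k\le p_s^k-p_s^{k-1}\le(y_k-y_{k-1})\cdot a_s^{k-1},$$

and so

$$\|p^k-p^{k-1}\|_1\le(U_k+U_{k-1})\Delta_k=O(\Delta_k).\tag{5}$$

*Step 2.* For $k\ge1$, we have

$$\begin{aligned}
\Phi(\tilde\ell_k)-\Phi(\tilde\ell_{k-1})+\frac{\Delta_k^2}{2\eta}
&\le y_k\cdot(\tilde\ell_k-\tilde\ell_{k-1})\\
&=p^k\cdot[G(t_k)-G(t_{k-1})]-y_k\cdot(\omega_k-\omega_{k-1})\\
&\le\bar H(t_k-t_{k-1})+p^k\cdot[b(t_k)-b(t_{k-1})]-y_k\cdot(\omega_k-\omega_{k-1}).
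\end{aligned}$$

The first line uses (4), the second uses first-order optimality, and the third uses (3).

Sum over $k=1,\dots,q$, and sum the last two terms by parts. By Lemma 2 and (5), they contribute $O(1+\sum_k\Delta_k)$. Thus

$$\begin{aligned}
\Phi(\ell_q)&\le\bar Ht_q+O(\Lambda)+\sum_{k=1}^q\Big[O(\Delta_k)-\frac{\Delta_k^2}{2\eta}\Big]\\
&\le\bar Ht_q+O(\Lambda+q\min\{1,\eta\}),
\end{aligned}$$

where the last step maximizes each term over $0\le\Delta_k\le2$. Only $O(L)$ phases begin before $\bar T\le2\hat T$, and $L\min\{1,\eta\}\le\Lambda$. So $\|\ell_q\|_\infty\le\bar Ht_q+O(\Lambda)$ for all these phases.

*Step 3.* Within phase $k$, the volumes differ from their linear interpolation by at most $3$ per source. The loads therefore differ from theirs by at most $3U_k$. Hence $\|\ell(t)\|_\infty\le\bar Ht+O(\Lambda)$ for all $t\le\bar T$. This gives $T\ge\bar T-O(\Lambda)$, and Lemma 1(i) completes the proof. ■

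### C. A Loss Independent of the Lifetime

We now remove the dependence on $L$ by choosing more carefully among the rate vectors consistent with the observations.

Redefine $t_k=2^k/\varepsilon$ for $k\ge0$, and set $t_{-1}=0$. Let $q$ be the largest index with $t_q\le\hat T/1000$. We may assume $q\ge0$. Otherwise $\varepsilon\hat T<1000$, and a plan optimal for $\hat g$ has loss $O(1)$ by Lemma 1. Note that $q+1\le L$.

Let $\Gamma_k$ be the set of $z\in[1-\varepsilon,1+\varepsilon]^N$ with $\|G(t_j)-t_jz\|_\infty\le3/2$ for all $j<k$. This set is known at time $t_{k-1}$, contains $\bar g$, and has diameter at most $6/t_k$ in the maximum norm.

Let $P$ be the set of all price vectors $p(y)$, and define

$$\operatorname{gap}(z,p)=H(z)-p\cdot z\ge0 .$$

By (3), this function is 2-Lipschitz in $z$ in the maximum norm.

For each *level* $j=1,\dots,J=\lceil\log L\rceil$, partition $P$ into *cells* of diameter at most $2^{-j}$ in the 1-norm. The standard volume bound shows that $(1+2^{j+2})^N\le2^{4jN}$ cells suffice. In phase $k$, a level-$j$ cell $Q$ *objects to* $z\in\Gamma_k$ if both of the following hold:

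- $t_k\operatorname{gap}(z,p)>13\cdot2^{-j}$ for every $p\in Q$;
- $t_k\operatorname{gap}(z',p')\le2^{-j}$ for some $z'\in\Gamma_k$ and $p'\in Q$.

*Algorithm 2:* **(Routing with Weighted Objections)** Give each level-$j$ cell the weight $2^{-5jN}$.

1) In phase $k=0,\dots,q$, choose $z_k\in\Gamma_k$ and multiply the weight of each level-$j$ cell that objects to $z_k$ by $1+\frac1{2j}$. Choose $z_k$ so that the total weight increases the least. Use a plan optimal for $z_k$ on $[t_{k-1},t_k)$.
2) From time $t_q$, use a plan optimal for the remaining energies and any $z\in\Gamma_{q+1}$.

*Lemma 3:* For every $p\in P$,

$$\sum_{k=0}^qt_k\operatorname{gap}(z_k,p)\le78\,t_q\operatorname{gap}(\bar g,p)+O(N).$$

*Proof:* We first count objections. Suppose that a level-$j$ cell objects to $\bar g$ in phases $k$ and $k'\ge k+j$. Take $z',p'$ from the second condition in phase $k'$. Then

$$t_k\operatorname{gap}(\bar g,p')\le2^{-j}+12t_k/t_{k'}\le13\cdot2^{-j},$$

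contradicting the first condition in phase $k$. So the cell objects to $\bar g$ in at most $j$ phases.

In each phase, the total weight grows by no more than it would if $\bar g$ were chosen. Individual weights never decrease. Hence the final total $W$ satisfies $W\le1+W/2$, or $W\le2$. Since $(1+\frac1{2j})^{2j}\ge2$, a level-$j$ cell objects to the chosen points at most $2j(5jN+1)\le12j^2N$ times.

Now fix $p$, and write $u_k=t_k\operatorname{gap}(z_k,p)$ and $v_k=t_k\operatorname{gap}(\bar g,p)$. We always have $u_k\le v_k+12$. Call level $j$ *good* in phase $k$ if $v_k\le2^{-j}$ and the level-$j$ cell of $p$ does not object to $z_k$. In that case the cell contains some $p'$ with $t_k\operatorname{gap}(z_k,p')\le13\cdot2^{-j}$, and

$$\begin{aligned}
u_k&=t_k\operatorname{gap}(z_k,p')+t_k(p'-p)\cdot(z_k-\bar g)+t_k(p'-p)\cdot\bar g\\
&\le13\cdot2^{-j}+6\cdot2^{-j}+v_k .
\end{aligned}$$

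The last term is bounded using $p'\cdot\bar g\le\bar H$.

If all levels are good, then $u_k\le v_k+19/L$. Otherwise, let $j$ be the first level that is not good. Then $u_k\le v_k+38\cdot2^{-j}$, and either $2^{-j}<v_k$ or the level-$j$ cell of $p$ objects. Summing over the phases gives

$$\sum_ku_k\le39\sum_kv_k+38\sum_j2^{-j}\cdot12j^2N+19 .$$

The lemma follows because $\sum_kt_k\le2t_q$. ■

*Theorem 2:* On every network and for all admissible traffic, Algorithm 2 has loss $O(\sigma N)$.

*Proof:* The volume vector in phase $k$ is at most $5t_kz_k$. Thus $\|\ell(t_q)\|_\infty\le15t_q\le\hat T/2$.

Fix $y$, let $p=p(y)$, and let $a^k$ be the plan of phase $k$. Each difference $y\cdot a_s^k-p_s$ is nonnegative, so

$$\begin{aligned}
y\cdot\ell(t_q)-p\cdot G(t_q)&\le5\sum_kt_k\sum_sz_{k,s}(y\cdot a_s^k-p_s)\\
&\le5\sum_kt_k\operatorname{gap}(z_k,p)\\
&\le\bar T\operatorname{gap}(\bar g,p)+O(N).
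\end{aligned}$$

The second inequality uses optimality of $a^k$ for $z_k$. The third uses Lemma 3 and $390t_q\le\bar T$. Rearranging,

$$y\cdot\ell(t_q)+(\bar T-t_q)\,p\cdot\bar g\le\hat T+O(N).$$

By (3), some plan carries the further volumes $(\bar T-t_q)\bar g$ while exceeding each load limit by only $O(N)$. Every AFN has at least $\hat T/2$ of its limit left at time $t_q$. Dividing these volumes by $1+O(N/\hat T)$ therefore makes them feasible.

So Lemma 1(ii) applies in Step 2 with $\bar T-t_q-O(N)\le S\le\bar T$ and $\varepsilon'\le6/t_q=O(1/\hat T)$. It gives $T\ge\bar T-O(N)$, and Lemma 1(i) completes the proof. ■

## IV. A Lower Bound for All Causal Policies

We drop the normalization of Section III. Constants may now depend on the path loss index $n$.

### A. Preliminary

An idealized example shows the cost of one hidden digit.

*Example 1:* Two AFNs can each forward $(1+\delta)\hat T$ bits, where $\delta$ is small and $\hat T$ is much larger than $\sigma/\delta$. Their average rates are $1-\delta$ and $1+\delta$, in unknown order. A third node has rate $2\delta$ and must send through one of them. Always choosing the slower one gives lifetime $\hat T$.

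Under (2), both AFNs can generate at rate $1$ until time $\sigma/(2\delta)$. By then, one of them has received at least $\sigma/2$ bits. If it turns out to be the faster one, it fails about $\sigma/2$ or more early. This loss does not shrink with $\delta$. □

We will superimpose $K$ such choices, with geometrically decreasing values of $\delta$. The next lemma specifies which batteries each choice affects. It is a form of a known property of random sign polytopes [4], [5], and we include a short proof.

*Lemma 4:* For integers $1\le m\le K$, there are vectors $x_1,\dots,x_M\in\{0,1\}^K$, with $100K\le M=O(K22^m)$, such that

$$\max_s|x_s\cdot w|\ge\tfrac16\sqrt{m/K}\,\|w\|_1\quad\text{for all }w\in\mathbb R^K.$$

*Proof:* Let $v$ be uniform on $\{-1,1\}^K$. Divide the coordinates into $m$ blocks of size at most $2K/m$. On a block $I$, the sum $v_I\cdot w_I$ is symmetric, with second moment $\|w_I\|_2^2$ and fourth moment at most $3\|w_I\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|w_I\|_2/2$ with probability at least $3/32>1/11$. By independence and the Cauchy–Schwarz inequality,

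$$\Pr\Big[v\cdot w\ge\tfrac13\sqrt{m/K}\,\|w\|_1\Big]\ge11^{-m}.$$

We use the epsilon-net theorem [6], [7]: for any distribution on a finite subset of $\mathbb R^K$ and any $0<q\le1/2$, some $O(\frac Kq\log\frac1q)$ points of its support meet every halfspace of probability at least $q$. Apply it with $q=11^{-m}$. Replace each resulting sign vector by its positive and negative parts, and repeat vectors if necessary to reach $M\ge100K$. ■

### B. Construction

Fix $K$, $m$, and the vectors of Lemma 4.

**Units.** Let $C_{ik}=c_{ik}+\rho$. By (1), an AFN that sends volumes $F_{ik}$ during $[0,t]$ consumes

$$E_i(t)=\sum_kC_{ik}F_{ik}-\rho G_i(t).\tag{6}$$

By taking a large enough unit of length and rescaling energy, we may write $C_{ik}=C(d_{ik})$, where $C(d)=d^n+\nu$ and $0\le\rho\le\nu\le\frac1{2M}$.

**Nodes.** All circles below are centered at the origin. *Position* $j$ means the angle $j\pi/(2M)$. Let $r_k=2^kM$ and $h=8r_K$.

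- The *rim* has radius $h$ and an AFN at each of its $4M$ positions. For $1\le s\le M$, the AFN at position $\pm(2s-1)$ is the *rim source* $(s,\pm)$. Those at even positions are *collectors*. Let $d_0$ be the distance between adjacent rim nodes.
- *Ring* $k$, for $1\le k\le K$, has radius $r_k$. It has AFNs at all even positions, and at positions $\pm(2s-1)$ whenever $x_{sk}=1$. The AFN at position $2M$ is *selector* $k$, and the others are *relays*. The relay at position $0$ is the *root*. The two neighbors of the selector are the upper and lower *heads*.
- The base-station is at the point $(2h,0)$.

Each relay $v$ has a *tap*, which is its link to the rim node $o(v)$ at the same position. Each relay other than the root also has a *hop*, which is its link to the next relay $v^+$ toward the root on its half ring. These are only names: a policy may use any link.

On ring $k$, distinct nodes are at least $2^k\ge2$ apart, and hops have length at most $\pi2^k$. Let

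$$\kappa_k=C(h-r_k),\qquad\gamma_v=C_{vv^+}/\kappa_k .$$

The hops of a half ring have total cost at most $2M(\pi2^k)^n+1$. Since $h-r_k\ge7r_k$, on each half ring we have

$$\sum_v\gamma_v\le3M\Big(\frac{\pi}{7M}\Big)^n\le\frac{2}{3M},\qquad\prod_v\frac1{1-\gamma_v}\le1+\frac1M.\tag{7}$$

A hop from an odd position always spans one step. Let $\tau_k$ be the value of $\gamma_v$ for such a hop on ring $k$. Set $X_{sk}=0$ if $x_{sk}=0$. Otherwise set

$$X_{sk}=\tau_k\prod_v(1-\gamma_v)^{-1},$$

where $v$ runs from the upper head to the relay at position $2s-1$, inclusive. By (7),

$$|X_{sk}-\tau_kx_{sk}|\le\tau_k/M.\tag{8}$$

**Estimated rates and energies.** Define

$$R=3C(3h),\quad\mu=\frac1{16MKR^2},\quad\delta_k=\frac{\varepsilon\mu}{2^kR},\quad\lambda_k=\frac{\delta_k}{\tau_k},\quad t_k=\frac{\sigma}{16\delta_k}.$$

Every link has $C_{ik}\le R/3$. Hence $\tau_k\ge1/R$ and $\lambda_k\le\mu/2$. Also, $\sum_k\delta_k\le\varepsilon/4$. We assume

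$$\hat T\ge4t_K.\tag{9}$$

Since $M$, $R$, and $1/\mu$ are all $2^{O(K)}$, condition (9) holds whenever $\varepsilon\hat T/\sigma\ge2^{c_0K}$, for a suitable constant $c_0$.

The estimated rate is $1$ at each rim node, $2\mu$ at each relay, and $2\lambda_k$ at selector $k$. The *base flow* for these rates is as follows. Each selector divides its data equally between its heads. Each hop carries $\mu$, and each relay sends all its other data, at least $\mu$, on its tap. Each rim source sends everything to an adjacent collector, and collectors send to $B$.

Give every AFN other than a collector exactly the energy that it uses in time $\hat T$ under the base flow.

**Actual traffic.** Let $\xi\in\{-1,1\}^K$. The *correct* head of ring $k$ is the upper one if $\xi_k=1$, and the lower one otherwise. The selector's link to the other head is its *wrong link*.

Let $\psi_k(t)$ equal $0$ on $[0,t_k)$, $2$ on $[t_k,2t_k)$, and $1$ afterward. With $\zeta=C(d_0)/(C(d_0)-\rho)$, set

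$$g_{(s,\pm)}(t)=1\pm\zeta\sum_k\xi_k\lambda_kX_{sk}\psi_k(t).\tag{10}$$

Define $\bar g_{(s,\pm)}$ by replacing each $\psi_k$ with $1$. All other AFNs generate data at exactly their estimated rates.

*Lemma 5:* For every $\xi$, this traffic is admissible, and $G(t)=\bar gt$ for $t\ge2t_K$. Moreover, there is a flow $f^\xi$ for the constant rates $\bar g$ that uses only links of the base flow, avoids all wrong links, and consumes the same power as the base flow at every AFN other than the collectors.

*Proof:* We have $\zeta\lambda_kX_{sk}\le2\delta_k$, so the rates in (10) and their averages lie in $[1-\varepsilon,1+\varepsilon]$. The integral $\int_0^t(\psi_k-1)$ has absolute value at most $t$ and vanishes for $t\ge2t_k$. Thus, at a rim source $i$,

$$|G_i(t)-\bar g_it|\le\sum_{k:\,2t_k>t}2\delta_kt=\frac\sigma8\sum_{k:\,2t_k>t}\frac t{t_k}\le\frac\sigma2\le\sigma\bar g_i .$$

This proves the first statement.

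To obtain $f^\xi$, start from the base flow and send all data of each selector to its correct head. When the inflow of a non-root relay $v$ changes by $u$, change its hop by $u/(1-\gamma_v)$ and its tap by $-\gamma_vu/(1-\gamma_v)$. This preserves flow balance and, by (6), power. By (7), each change on ring $k$ has size at most $2\lambda_k\le\mu$, so these flows stay nonnegative. The changes from the two half rings cancel at the root by symmetry.

The inflow of rim source $(s,\pm)$ changes by $\mp\sum_k\xi_k\lambda_kX_{sk}$. This node pays $C(d_0)$ per relayed bit and $C(d_0)-\rho$ per bit of its own. By the choice of $\zeta$, the change in its own rate keeps its power unchanged. ■

To finish the construction, give each collector enough energy to last until $\hat T$ under the base flow and under every $f^\xi$. The network does not depend on $\xi$.

### C. Analysis

We use LP duality to account for every link that a policy might use. Given weights $y_i\ge0$ and potentials $D_i$ with $D_B=0$, define the *reduced cost*

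$$\chi_{ik}=y_iC_{ik}+D_k-D_i .$$

By (1) and (6), every routing satisfies

$$\sum_iy_iE_i(t)=\sum_i(D_i-\rho y_i)G_i(t)+\sum_{i,k}\chi_{ik}F_{ik}.\tag{11}$$

*Lemma 6:* For each $\xi$ and each rim source $(s,\pm)$, there are weights $y\ge0$ and potentials $D$ with the following properties.

(a) The weights vanish on collectors and are not all zero, and $\Pi=\sum_i(D_i-\rho y_i)\bar g_i\le3$.

(b) The wrong link of selector $k$ has reduced cost $\pm\xi_kX_{sk}$. All other links of the base flow have reduced cost $0$.

(c) Every remaining link has nonnegative reduced cost, which is at least $1$ if the link leaves a selector.

*Proof:* At the chosen rim source, set $D=1$ and $y=1/C(d_0)$. At all other rim nodes, set $D=y=0$. Set $D=R$ at each root. On ring $k$, define

$$D_v=\frac{D_{v^+}-\gamma_vD_{o(v)}}{1-\gamma_v}\ \text{ for non-root relays},\qquad y_v=\frac{D_v-D_{o(v)}}{\kappa_k}\ \text{ for all relays}.$$

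At a selector $i$ with correct head $v$, set $y_i=3R$ and $D_i=3RC_{iv}+D_v$.

For a relay $v$, let $D_v^0$ be the product of the factors $(1-\gamma_w)^{-1}$ over the hops from $v$ to its root. Put $D^0=0$ on the rim and at $B$. The recursion and (7) give

$$RD_v^0-1\le D_v\le RD_v^0\le2R\tag{12}$$

at every relay. In particular, $y_v>0$.

(a) There are at most $4MK$ ring nodes. Each has potential at most $2R^2$ and rate at most $2\mu$, so together they contribute at most $1$ to $\Pi$. The rim contributes at most $3/2$.

(b) The values $D^0$ are symmetric under reflection in the horizontal axis. Unrolling the recursion shows that the upper head's potential minus the lower head's is $\mp X_{sk}$. This gives the reduced cost of the wrong link. The other equalities follow directly from the definitions.

(c) A link leaving a rim node has length at least $d_0$, and all potentials are nonnegative. So its reduced cost is nonnegative. The same holds for a link from a relay to a selector, since selectors have potential at least $3R$.

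For the other links we use two facts. First, since $n\ge2$,

$$d^2\ge\sum_jd_j^2+4\quad\Longrightarrow\quad d^n\ge\sum_jd_j^n+4.\tag{13}$$

Second, for three points in order on a semicircle, the angle at the middle point is not acute.

Consider a selector. By these facts, a link to any node of its ring other than a head costs at least $1$ more than a link to a head. The same holds for nodes off its ring, which are at least $r_k/2$ away. Such a link has reduced cost at least $3R-2R\ge1$.

It remains to consider a link from a relay $v$ on ring $k$ to a node $u$ that is not $v^+$, $o(v)$, or a selector. We claim that

$$D_v^0-D_u^0\le\frac{D_v^0}{\kappa_k}(C_{vu}-1).\tag{14}$$

If $u'$ is reached from $v$ by hops of total cost $S$, then summing $D^0_w-D^0_{w^+}=\gamma_wD^0_w$ over these hops gives

$$D_v^0-D_{u'}^0\le D_v^0S/\kappa_k.\tag{15}$$

*Case (i): $u$ is a rim node or $B$.* For a rim node, the law of cosines gives

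$$d_{vu}^2\ge(h-r_k)^2+4hr_k\sin^2\frac{\pi}{4M}\ge(h-r_k)^2+4 .$$

The final bound also holds for $B$. By (13), $C_{vu}\ge\kappa_k+1$, which gives (14).

*Case (ii): $u$ is a relay on another ring.* Then $d_{vu}\ge2^{k-1}M$. Since $M\ge100$, we have $(M/2\pi)^n\ge2M+1$. Thus $C_{vu}-1$ is at least the total cost of the hops from $v$ to its root. The root has $D^0=1\le D_u^0$, so (15) gives (14).

*Case (iii): $u$ is a relay on the same ring.* If $D_u^0\ge D_v^0$, then (14) is immediate. Otherwise $u$ or its mirror image, say $u'$, is reached from $v$ by hops of lengths $d_1,d_2,\dots$. We check that $d_{vu}^2\ge\sum_jd_j^2+4$.

If there are at least two hops, the chord spanning the first two has squared length at least $d_1^2+d_2^2+8\cos(\pi/M)$. Each further hop adds at least its squared length, by the second fact. Finally, $d_{vu}\ge d_{vu'}$.

If there is one hop, then $u$ is the mirror image of $v^+$ and differs from it. Both $v$ and $v^+$ are at least $2$ from the horizontal axis, so $d_{vu}^2\ge d_1^2+16$.

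Now (13) and $2M\nu\le1$ give $C_{vu}\ge S+1$, and (15) gives (14).

Combining (12) and (14), we obtain

$$\chi_{vu}\ge\frac{RD_v^0-2}{\kappa_k}C_{vu}-R(D_v^0-D_u^0)-1\ge\frac{R-2C_{vu}-\kappa_k}{\kappa_k}\ge0 .$$

The last inequality holds because $C_{vu}$ and $\kappa_k$ are at most $R/3$. ■

*Lemma 7:* Assume (9). The estimated lifetime of this network is $\hat T$, and $T^*=\hat T$ for every $\xi$. If $\xi$ is uniformly random, every causal policy has expected loss at least $\sigma\sqrt{mK}/672$.

*Proof:* *Step 1.* Average the solutions of Lemma 6 for $(s,+)$ and $(s,-)$. All reduced costs become nonnegative, and those on the links of the base flow become zero. Both the base flow and $f^\xi$ exhaust every AFN of positive weight at time $\hat T$. By (11), both flows are therefore optimal for their rates.

Since $G(t)=\bar gt$ for $t\ge2t_K$, the same argument gives $T^*\le\hat T$. Splitting the actual traffic in the proportions of $f^\xi$, as in [1], attains $\hat T$.

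*Step 2.* Extend the policy causally beyond its lifetime in any way. Say that selector $k$ *errs* if, before time $t_k$, it sends at least $\lambda_kt_k$ to nodes other than its correct head. Let $Z$ be the number of selectors that err.

Before $t_k$, the traffic does not depend on $\xi_k$, and selector $k$ sends at least $2\lambda_kt_k$ in total. Fix the other signs and the policy's random choices. At least one head receives no more than half of this total, so the selector errs for at least one value of $\xi_k$. Hence $\mathbb E[Z]\ge K/2$.

*Step 3.* Suppose that $T\ge2t_K$. During $[0,T]$, let $W_k$ be the volume on the wrong link of selector $k$, and let $W_k'$ be the volume that it sends to nodes other than its heads.

Take any solution from Lemma 6. Applying (11) to $f^\xi$ gives $\sum_iy_ie_i=\Pi\hat T$. Applying (11) to the policy then gives

$$3(\hat T-T)\ge\Pi(\hat T-T)\ge\pm\sum_k\xi_kX_{sk}W_k+\sum_kW_k' .$$

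This holds for every $s$ and both signs. With $w_k=\xi_k\tau_kW_k$, we obtain

$$\begin{aligned}
3(\hat T-T)&\ge\Big(\frac16\sqrt{\frac mK}-\frac1M\Big)\|w\|_1+\sum_kW_k'\\
&\ge\frac17\sqrt{\frac mK}\sum_k\tau_k(W_k+W_k')\\
&\ge\frac17\sqrt{\frac mK}\cdot\frac{\sigma Z}{16}.
\end{aligned}$$

The first inequality uses Lemma 4 and (8). The second uses $M\ge100K$ and $\tau_k\le1$. The third uses $\tau_k\lambda_kt_k=\sigma/16$.

If instead $T<2t_K$, then (9) gives $\hat T-T\ge2t_K\ge\sigma K/8$. In both cases, $\hat T-T\ge\sigma Z\sqrt{m/K}/336$. Taking expectations completes the proof. ■

We can now state the main result.

*Theorem 3:* Fix the energy model, with $n\ge2$. There are constants $c,L_0>0$, depending only on $n$, with the following property. Let $N$, $\sigma$, $\hat T$, and $0<\varepsilon\le1/2$ be such that $L'=\min\{L,\sqrt N\}\ge L_0$. Then there is a network in the plane, with at most $N$ AFNs and estimated lifetime $\hat T$, on which every causal policy has expected loss at least

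$$c\,\sigma\min\Big\{L',\ \sqrt{L'\log(2N/L'^2)}\Big\}$$

for some admissible traffic with $T^*=\hat T$.

*Proof:* For a small constant $c_1>0$, take

$$K=\lfloor c_1L'\rfloor,\qquad m=\min\{K,\ 1+\lfloor\log_{22}(N/L'^2)\rfloor\}.$$

The network has at most $4M(K+1)=O(K^222^m)=O(c_1^2N)$ AFNs. Choose $c_1\le1/(2c_0)$ so that this is at most $N$. Choose $L_0\ge2$ so that $K\ge1$. Then

$$\varepsilon\hat T/\sigma=2^L-2\ge2^{L/2}\ge2^{c_0K},$$

so (9) holds. By Lemma 7, some $\xi$ gives expected loss at least $\sigma\sqrt{mK}/672$, which has the stated order. ■

Theorems 1–3 together give the following.

*Corollary 1:* Consider the smallest expected loss that a causal policy can guarantee against admissible traffic, on the worst network with at most $N$ AFNs and estimated lifetime $\hat T$.

(i) If $L_0\le L\le N^{1/3}$, this loss is $\Theta(\sigma\min\{L,\sqrt{L\log N}\})$.

(ii) If $L\ge\sqrt N\ge L_0$, it is $\Omega(\sigma N^{1/4})$ and $O(\sigma N)$.

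## V. Related Work

The closest work is that of Hou and Shi [1], which builds on the LP of Chang and Tassiulas [2]. Their routing needs no feedback and no knowledge of $\sigma$. Our algorithms need both, and in return they replace a loss proportional to the lifetime by an additive one. Ye and Ordóñez [8] use robust optimization to handle uncertain distances. Lipiński [9] studies the stability of optimal flows on a line when rates and positions change. His flows use one short and one long link per node, as our relays do. These papers do not bound the loss of a policy that learns the rates.

Exponential load penalties are standard in online routing, where they give logarithmic competitive ratios for arbitrary demands [10], [11]. Algorithm 1 uses the same potential. Its use of a negative divergence term to absorb prediction errors comes from optimistic online learning [12], [13]. Algorithm 2 uses a weighted-majority argument [14] at several scales at once, a device that also appears in contextual search [15]. The form $\sqrt{L\log N}$ is familiar from prediction with expert advice. Here the number of rounds is only logarithmic in the lifetime, and the lower bound must be realized by fixed link costs and fixed average rates.

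Horizon-independent guarantees are known in related models. Liang and Modiano [16] obtain regret and backlog of the order of an adversary's window length, while allowing queues and treating the network size as a constant. Sharifnassab, Tsitsiklis, and Golestani [17] bound the deviation of Max-Weight queues from their fluid limit in terms of the cumulative fluctuation of arrivals, with a constant that depends on the network. Constant regret is also known in online resource allocation, under assumptions on the arrivals or their forecasts [18], [19]. Our bounds are uniform over all link costs, energies, and estimated rates. For the lifetime problem, Theorems 2 and 3 show that a horizon-independent constant can be polynomial in $N$ and cannot be polylogarithmic.

## VI. Conclusions

We studied how much network lifetime is lost when the average rates of bursty sources must be learned during operation. Under the traffic constraint (2), the worst-case loss is $\Theta(\sigma\min\{L,\sqrt{L\log N}\})$ for $L_0\le L\le N^{1/3}$, and it is $O(\sigma N)$ for every lifetime. Thus the fractional loss in [1] can be made to vanish as the lifetime grows, but no policy can guarantee the $O(\sigma)$ loss available with known averages.

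Two questions remain open. For very long lifetimes, the exponent of $N$ lies between $1/4$ and $1$, and we have not determined it. Also, our construction uses widely different batteries, rates, and distances, and we do not know whether homogeneous networks admit a smaller loss.
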